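# No spurious local minima in the optimal reparametrization of generic closed surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two surfaces are commonly aligned by minimizing the $L^2$-distance between their square root normal fields, or between their Q-transforms, over the smooth orientation-preserving diffeomorphisms. We determine the local minimizers of this problem for generic pairs of smooth closed surfaces. If both surfaces have positive Gauss curvature (for the Q-transform: are strictly star-shaped and equally oriented), there is exactly one local minimizer, and it is global. Otherwise there is none, so no optimal smooth reparametrization exists. Non-existence also holds for generic pairs parametrized over the square, provided that one surface has a parabolic point (for the Q-transform: a tangent plane through the origin). For such pairs, every reparametrization can be improved by adding residual layers of width twelve with arbitrarily small total weight. Finally, for all pairs of surfaces, the strict sublevel sets of the loss are path connected within each isotopy class.

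## 1 Introduction

A surface in space has many parametrizations, and a distance between shapes must not depend on which one is chosen. Elastic shape analysis achieves this by minimizing an $L^2$-distance between transformed surfaces over all reparametrizations. The usual transforms are the square root normal field (SRNF) [14] and the Q-transform [16]. The loss is not convex, and it is typically minimized by a local search on the diffeomorphism group. Celledoni, Glöckner, Riseth and Schmeding [8] carry out this search by training a residual network whose layers are diffeomorphisms.

Any such method raises two questions. Is there an optimal reparametrization to be found? Can the search be trapped at a *spurious* local minimizer, that is, one which is not global?

In this article, we answer both questions on the group of smooth diffeomorphisms, for generic pairs of closed surfaces. There are no spurious local minimizers. For the SRNF, an optimal reparametrization exists exactly when both surfaces have positive curvature. The Q-transform behaves in the same way, with star-shaped surfaces in place of convex ones. We obtain non-existence on the square as well, for generic pairs with a parabolic point or its analogue for the Q-transform.

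We also show that the loss has no barriers between isotopic reparametrizations, and that networks of fixed width can use the available descent directions when their depth is allowed to grow.

The reason is geometric. A local minimizer must carry the elliptic regions of one surface onto those of the other, and likewise the hyperbolic regions. On each region it is then locally determined by the data of that region alone. For generic data, the pieces do not fit together along the parabolic curves.

### 1.1 Related work

For curves, optimal generalized reparametrizations exist in the piecewise linear case [17] and in the $C^1$ case [7]. For piecewise linear surfaces, Bauer, Hartman and Klassen [4] identified the SRNF distance with the Wasserstein–Fisher–Rao distance between area measures on the sphere. Cristinelli and Iglesias [9] give an analogue for convex loops. These results concern the global infimum. To our knowledge, the local minimizers for surfaces have not been described before.

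Several of our tools come from optimal transport.

- The functions $h$ and $k$ in Section 3 are local versions of the dual potentials of Liero, Mielke and Savaré [18]. Their interpretation through polar convex bodies follows Oliker [20].
- Variations by divergence-free fields underlie the rearrangement flow of Angenent, Haker and Tannenbaum [2].
- Existence in the convex case reduces to a Monge–Ampère equation of a type studied by Gallouët, Ghezzi and Vialard [10] and Huang and Zhao [13]. We include a proof, but claim no novelty for that step.
- The construction in Section 5 is in the spirit of Brenier and Gangbo [6].

The main new step is the treatment of non-convex surfaces, where the equations degenerate along curves.

Connectedness of sublevel sets is a standard criterion for a benign loss in machine learning [21]. The use of dense Lie algebras for deep networks is taken from Agrachev and Sarychev [1]. Controllability on diffeomorphism groups of polytopes is studied in [12].

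### 1.2 Structure of the article

Section 2 gives the setting and the main results. Section 3 characterizes local minimizers and treats the convex and star-shaped cases. Section 4 proves generic non-existence. Section 5 constructs paths of low loss, and Section 6 applies the results to networks. Section 7 discusses the case of curves and the limits of the theorems. Appendix A solves the Monge–Ampère equation.

## 2 Background and statement of the results

### 2.1 Surfaces and their transforms

Throughout, $M$ is either a closed connected oriented surface or the square $[0,1]^2$. The *strata* of the square are its interior, its open edges and its vertices. A closed surface has the single stratum $M$.

We fix a Riemannian metric on $M$, Euclidean on the square. A diffeomorphism near the identity is written $\psi=\exp v$, meaning $\psi(x)=\exp_x v(x)$. On the square, $\psi=\mathrm{id}+v$ with $v$ tangent to the boundary.

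Fix one of the two transforms. Let $\mathcal P$ be the space of smooth immersions $f\colon M\to\mathbb R^3$ with the $C^\infty$-topology. For the Q-transform we also require that $f$ avoids the origin. Both transforms have the form $u\sqrt\mu$, with a map $u\colon M\to S^2$ and a positive area form $\mu$. Let $\omega$ be the area form of $S^2$, and define $K$ by $u^*\omega=K\mu$. With $n$ the unit normal and $dA$ the area form of $f$, we have:

| | $u$ | $\mu$ | $K$ |
|---|---|---|---|
| SRNF | $n$ | $dA$ | Gauss curvature |
| Q-transform | $f/\lvert f\rvert$ | $\lvert f\rvert^2\,dA$ | $\langle f,n\rangle/\lvert f\rvert^5$ |

We call $\Gamma=\{K=0\}$ the *fold set*. It consists of the parabolic points for the SRNF, and of the points whose tangent plane contains the origin for the Q-transform.

If $M$ is closed and $\Gamma=\emptyset$, then $u$ is a covering of $S^2$ and hence a diffeomorphism. For the SRNF, this says that $f$ is convex with $K>0$. For the Q-transform, it says that $f$ is strictly star-shaped about the origin, and the sign of $K$ records its orientation.

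### 2.2 The loss and its stable points

Let $f_1,f_2\in\mathcal P$ have data $u_i,\mu_i,K_i,\Gamma_i$, and put
$$W(x,y)=\langle u_1(x),u_2(y)\rangle .$$
On the group $\mathrm{Diff}^+(M)$ of smooth orientation-preserving diffeomorphisms, the loss is
$$E(\varphi)=\int_M\big|u_1\sqrt{\mu_1}-(u_2\circ\varphi)\sqrt{\varphi^*\mu_2}\big|^2=\mu_1(M)+\mu_2(M)-2F(\varphi),$$
where
$$F(\varphi)=\int_M W(x,\varphi(x))\sqrt{\mu_1\,\varphi^*\mu_2}.$$
We write $E_A$ for the integral defining $E$, taken over $A\subseteq M$ only.

Call $\varphi$ *stable* if
$$\frac{d}{dt}\Big|_{t=0}E(\varphi\circ e^{tv})=0,\qquad \frac{d^2}{dt^2}\Big|_{t=0}E(\varphi\circ e^{tv})\ge0$$
for the flow $e^{tv}$ of every smooth vector field with compact support in the interior of $M$. A local minimizer in any of the topologies $C^0,C^1,\dots,C^\infty$ is stable.

Replacing $f_2$ by $f_2\circ\varphi$ replaces $E(\psi)$ by $E(\varphi\circ\psi)$. We use this repeatedly to assume that $\varphi=\mathrm{id}$.

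### 2.3 Main results

A set is *residual* if it contains a countable intersection of open dense sets. This is the meaning of "generic" in this article.

**Theorem 2.1.**

(a) *Let $M$ be closed and $\Gamma_1=\Gamma_2=\emptyset$. If $K_1$ and $K_2$ have the same sign, then $E$ has exactly one stable point, which is its unique global minimizer. If their signs are opposite, $E$ has no stable point.*

(b) *Let $M$ be closed or the square. There is a residual set $\mathcal G\subseteq\mathcal P\times\mathcal P$ such that $E$ has no stable point whenever $(f_1,f_2)\in\mathcal G$ and $\Gamma_1\cup\Gamma_2\neq\emptyset$.*

*In particular, if $M$ is closed and $(f_1,f_2)\in\mathcal G$, every local minimizer of $E$ is global.*

A function without local minimizers may still have valleys separated by barriers. The next result excludes this, with no genericity assumption.

**Theorem 2.2.** *Let $f_1,f_2\in\mathcal P$, let $\varphi_0,\varphi_1\in\mathrm{Diff}^+(M)$ be smoothly isotopic, and let $\varepsilon>0$. There is a path from $\varphi_0$ to $\varphi_1$ in $\mathrm{Diff}^+(M)$ along which*
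$$E\le\max\{E(\varphi_0),E(\varphi_1)\}+\varepsilon .$$

Now let $e_1,\dots,e_m$ be smooth vector fields tangent to the boundary. For small $\mathbf w\in\mathbb R^m$, the *layer* $\Phi_{\mathbf w}=\exp(\sum_j w_je_j)$ is a diffeomorphism. We call the family *generating* if the $C^\infty$-closure of the Lie algebra it generates contains all fields with compact support in the interior of $M$.

**Corollary 2.3.** *Let the family be generating and let $(f_1,f_2)\in\mathcal G$. If $M$ is the square, assume $\Gamma_1\cup\Gamma_2\ne\emptyset$. If $\varphi$ is not a global minimizer, then for every $\varepsilon>0$ there are a depth $L$ and weights such that*
$$\sum_{\ell=1}^L\|\mathbf w^\ell\|_1<\varepsilon,\qquad E(\varphi\circ\Phi_{\mathbf w^L}\circ\dots\circ\Phi_{\mathbf w^1})<E(\varphi).$$
*On the square, a generating family consists of the six fields*
$$\sin(j\pi x)\,a(y)\,\partial_x,\qquad j\in\{1,2\},\quad a(y)\in\{1,\cos2\pi y,\sin 2\pi y\},\tag{2.1}$$
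*and the six obtained by exchanging $x$ and $y$.*

Up to scaling, these twelve fields belong to the basis used in [8].

## 3 Description of the local minimizers

### 3.1 Regular pairs

Call $(f_1,f_2)$ *regular* if the following conditions hold.

- **(R1)** Zero is a regular value of $K_1$ and of $K_2$ on every stratum.
- **(R2)** The map $u_i$ is non-constant on every component of $\Gamma_i$, for $i=1,2$.
- **(R3)** Zero is a regular value of $W$ on every product of two strata.

On a stratum consisting of one point, a regular value is one that is not attained. Under (R1), $\Gamma_i$ is a compact curve which is transverse to the edges and avoids the vertices. The function $K_i$ changes sign across it.

**Lemma 3.1.** *The regular pairs are open and dense in $\mathcal P\times\mathcal P$. If $M$ is closed and $\Gamma_1=\Gamma_2=\emptyset$, the pair is regular.*

*Proof.* Conditions (R1) and (R3) are open by compactness. Under (R1), a small perturbation moves $\Gamma_i$ by a small isotopy, so (R2) is open too.

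For density, consider three submanifolds of the space of $3$-jets of immersions:

- the hypersurface $\{K=0,\ \operatorname{rank}du=1\}$, along which $K$ is a submersion;
- its subset where $dK$ vanishes on $\ker du$, which has codimension two in the jet space;
- the set $\{du=0\}$, which has codimension three for the SRNF and is empty for the Q-transform.

To check the first two claims for the SRNF, write the surface as a graph $z(x,y)$ over its tangent plane, with $\ker du=\mathbb R\partial_y$. The conditions become $z_{yy}=0$ and $z_{yyy}=0$. For the Q-transform they are $\langle f,n\rangle=0$ and $\mathrm{II}(f,f)=0$.

Apply Thom's transversality theorem on each stratum. It gives a dense set of immersions satisfying (R1) for which $\ker du$ is tangent to $\Gamma$ only at isolated points (compare [5]). These satisfy (R2).

Rotating $f_2$ by $R\in SO(3)$ preserves (R1) and (R2). The function $R\mapsto\langle u_1(x),Ru_2(y)\rangle$ is a submersion at its zeros. By Sard's theorem, (R3) holds for almost every $R$.

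Finally, suppose that $M$ is closed and both fold sets are empty. If $W(x,y)=0$, then $u_2(y)$ lies in the image of $du_1(x)$. Thus $d_xW\neq0$, which gives (R3). $\square$

### 3.2 Polar diffeomorphisms

Let $\varphi$ be an orientation-preserving $C^4$-diffeomorphism with $W(x,\varphi(x))>0$ for all $x$. Pull back the data of $f_2$ by $\varphi$, so that $\varphi=\mathrm{id}$. Put
$$W_0(x)=W(x,x),\qquad \rho=\sqrt{\mu_2/\mu_1},\qquad h=\sqrt{W_0\rho},\qquad k=\sqrt{W_0/\rho},$$
$$X=u_1/h,\qquad Y=u_2/k,\qquad \sigma=h^2\mu_1=k^2\mu_2 .$$
Then $\langle X,Y\rangle=1$. We call $\varphi$ *polar* if
$$\langle dX,Y\rangle=0\qquad\text{and}\qquad B(v,v)\ge0\ \text{ for all }v,\tag{3.1}$$
where
$$B(v,v')=\langle dX\,v,dY\,v'\rangle .$$
The first condition implies $\langle X,dY\rangle=0$. Differentiating it gives $B=-\langle\nabla^2X,Y\rangle$, so $B$ is symmetric.

**Theorem 3.2.** *For a regular pair and $\varphi\in\mathrm{Diff}^+(M)$, the following are equivalent:*

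1. *$\varphi$ is stable;*
2. *$\varphi$ is polar;*
3. *$\varphi$ is a strict local minimizer in the $C^1$-topology.*

*In this case, $\operatorname{sign}(K_2\circ\varphi)=\operatorname{sign}K_1$ everywhere.*

For example, a regular pair has no local minimizer if its two fold sets have different numbers of components.

The proof rests on an identity which needs only $W_0>0$. For an orientation-preserving diffeomorphism $\psi$, put
$$c(x)=1-\langle X(x),Y(\psi(x))\rangle,\qquad J=\psi^*\sigma/\sigma .$$
The integrand of $F(\psi)$ equals $(1-c)\sqrt J\,\sigma$. If $\psi(A)=A$, then $\int_AJ\sigma=\int_A\sigma$, and therefore
$$E_A(\psi)-E_A(\mathrm{id})=\int_A\Big(2c\sqrt J+(1-\sqrt J)^2\Big)\sigma .\tag{3.2}$$

**Lemma 3.3.** *For a regular pair, every stable point is polar.*

*Proof.* Assume $\varphi=\mathrm{id}$, and take divergences with respect to $\mu_2$. For every $v$ tangent to the boundary, integration by parts gives
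$$\frac d{dt}\Big|_{0}F(e^{tv})=\int_M\Big(\rho^{-1}\langle u_1,du_2\,v\rangle-\tfrac12\,d(W_0/\rho)\,v\Big)\mu_2 .\tag{3.3}$$
We also have $d(W_0\rho)+\rho^2d(W_0/\rho)=2\rho\,dW_0$. Stability thus gives, on all of $M$,
$$d(W_0/\rho)=2\rho^{-1}\langle u_1,du_2\rangle,\qquad d(W_0\rho)=2\rho\,\langle du_1,u_2\rangle .\tag{3.4}$$

*Positivity of $W_0$.* The square root of the Jacobian of $e^{tv}$ has second derivative $\frac14(\operatorname{div}v)^2+\frac12v(\operatorname{div}v)$ at $t=0$. Integrating the last term by parts, we obtain
$$\frac{d^2}{dt^2}\Big|_0F(e^{tv})=-\frac14\int_MW_0(\operatorname{div}v)^2\sqrt{\mu_1\mu_2}+O(\|v\|_{C^0}\|v\|_{C^1}).$$
Suppose that $W_0<0$ on a coordinate disc. Take $v=\lambda^{-1}\eta\sin(\lambda x_1)\partial_1$, with a nonzero cutoff $\eta$ supported in the disc. For large $\lambda$ the second derivative of $F$ is positive, contrary to stability. Hence $W_0\ge0$.

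Suppose that $W_0(x)=0$, and let $\Sigma$ be the stratum containing $x$. Both $W_0\rho$ and $W_0/\rho$ have a minimum at $x$. By (3.4), the differential of $W$ on $\Sigma\times\Sigma$ vanishes at $(x,x)$. This contradicts (R3), so $W_0>0$.

The second equation in (3.4) now reads $d\log h=\langle du_1,u_2\rangle/W_0$. This is the condition $\langle dX,Y\rangle=0$.

*Positivity of $B$.* For $\psi=e^{tv}$ we have $c=\frac12t^2B(v,v)+O(t^3)$. By (3.2),
$$\frac{d^2}{dt^2}\Big|_0E(e^{tv})=2\int_M\Big(B(v,v)+\tfrac14(\operatorname{div}_\sigma v)^2\Big)\sigma .\tag{3.5}$$
If $B$ has a negative direction somewhere, choose a small coordinate disc on which $\sigma=dx_1\wedge dx_2$ and $B(\partial_1,\partial_1)<0$. Set
$$q=\lambda^{-1}\eta\sin(\lambda x_2),\qquad v=(\partial_2q,-\partial_1q).$$
This field is divergence free. As $\lambda\to\infty$, the right side of (3.5) tends to $\int\eta^2B(\partial_1,\partial_1)\sigma<0$, a contradiction. $\square$

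The form $B$ degenerates on the fold set. The following lemma controls this degeneration.

**Lemma 3.4.** *Let $\varphi$ be polar for a regular pair, and normalize $\varphi=\mathrm{id}$. Then $\Gamma_1=\Gamma_2=:\Gamma$ and $\operatorname{sign}K_1=\operatorname{sign}K_2$. There are $C,\varepsilon_0>0$ with the following properties. All tangent vectors satisfy*
$$K_1^2|v|^2+|dX\,v|^2+|dY\,v|^2\le C\,B(v,v).\tag{3.6}$$
*Let $\psi=\exp v$ with $\varepsilon=\|v\|_{C^1}\le\varepsilon_0$. Let $A$ be $M$ or a union of components of $M\setminus\Gamma$, and assume $\psi(A)=A$. Then*
$$\big|c-\tfrac12B(v,v)\big|\le\tfrac14B(v,v)+C|v|^4,\tag{3.7}$$
$$\int_A|v|^4\sigma\le C\varepsilon^2\int_AB(v,v)\,\sigma,\tag{3.8}$$
$$\int_A\big(B(v,v)+(J-1)^2\big)\sigma\le C\big(E_A(\psi)-E_A(\mathrm{id})\big).\tag{3.9}$$
*The constants can be chosen uniformly for all polar diffeomorphisms $C^4$-close to $\varphi$ that belong to pairs close to $(f_1,f_2)$.*

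*Proof.* Let $v_1,v_2$ be an oriented orthonormal basis at a point. Both vectors $dX\,v_j$ are orthogonal to $Y$, so their cross product is a multiple of $Y$. Pairing with $X$ determines the multiple. The same applies to $dY$, and we get
$$dX\,v_1\times dX\,v_2=h^{-3}K_1\mu_1(v_1,v_2)\,Y,\qquad dY\,v_1\times dY\,v_2=k^{-3}K_2\mu_2(v_1,v_2)\,X .\tag{3.10}$$
The inner product of these two vectors is $\det B$. So $\det B$ is a positive multiple of $K_1K_2$, and $K_1K_2\ge0$. Since each $K_i$ changes sign across $\Gamma_i$, the fold sets and the signs agree. If $\Gamma\ne\emptyset$, (R1) makes both $|K_i|$ comparable to the distance from $\Gamma$. In any case, $|K_1|$ and $|K_2|$ are comparable.

We claim that $\operatorname{tr}B>0$ everywhere. This is clear off $\Gamma$. Suppose that $\operatorname{tr}B=0$ at $x\in\Gamma$, and take a curve $x(s)$ through $x$, inside its stratum and transverse to $\Gamma$. The nonnegative $C^2$-function $\operatorname{tr}B$ is $O(s^2)$ along this curve, so $\det B=O(s^4)$. But $K_1K_2$ is comparable to $s^2$, a contradiction.

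Now take $v_1,v_2$ to be eigenvectors of $B$, with eigenvalues $\lambda_1\ge\lambda_2$. Then $\lambda_1$ is comparable to $1$ and $\lambda_2$ to $K_1^2$. We have
$$(dX\,v_1\times dX\,v_2)\times dY\,v_1=\lambda_1\,dX\,v_2 .$$
With (3.10), this gives $|dX\,v_2|\le C|K_1|$. The same bound holds for $dY\,v_2$, and (3.6) follows.

For (3.7), let $X_s,Y_s$ be the values of $X,Y$ at $\exp_x(sv(x))$. Since $\langle X_s,\dot Y_s\rangle=0$,
$$c(x)=\int_0^1\langle X_s-X_0,\dot Y_s\rangle\,ds=\int_0^1\!\!\int_0^s\langle\dot X_r,\dot Y_s\rangle\,dr\,ds .$$
Here $\dot X_r=dX\,v+O(|v|^2)$ and $\dot Y_s=dY\,v+O(|v|^2)$. By (3.6),
$$\big|c-\tfrac12B(v,v)\big|\le C\big(|v|^2\sqrt{B(v,v)}+|v|^4\big).$$
Young's inequality gives (3.7).

By (R1), there is a smooth field $\xi$, tangent to the boundary, with $dK_1(\xi)\ge2$ on $\Gamma$. For large $C$ we have $1<dK_1(\xi)+C|K_1|$ on $M$. If $p\ge0$ is a $C^1$-function, then $K_1p\,\xi$ has no flux through $\Gamma$ or $\partial M$. Hence $\int_A\operatorname{div}_\sigma(K_1p\,\xi)\,\sigma=0$, and so
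$$\int_Ap\,\sigma\le C\int_A|K_1|\,(p+|dp|)\,\sigma .$$
For $p=|v|^4$ this becomes
$$\int_A|v|^4\sigma\le C\varepsilon\int_A|K_1||v|^3\sigma\le C\varepsilon\Big(\int_AK_1^2|v|^2\sigma\Big)^{1/2}\Big(\int_A|v|^4\sigma\Big)^{1/2}.$$
Together with (3.6), this proves (3.8).

For small $\varepsilon_0$ we have $\frac12\le\sqrt J\le2$. Then (3.7) gives $2c\sqrt J\ge\frac14B(v,v)-C|v|^4$. Insert this in (3.2), and absorb the quartic term by (3.8). This proves (3.9).

The constants depend only on upper bounds for the $C^2$-norms of $X,Y,\sigma,K_1,K_2$, on positive lower bounds for $W_0$, $\sigma$ and $\operatorname{tr}B$, and on the transversality in (R1). These bounds persist under the stated perturbations. $\square$

*Proof of Theorem 3.2.* Lemma 3.3 shows that 1 implies 2. Estimates (3.6) and (3.9) show that 2 implies 3. Clearly 3 implies 1. The sign condition is part of Lemma 3.4. $\square$

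### 3.3 Closed surfaces without folds

*Proof of Theorem 2.1(a).* The pair is regular by Lemma 3.1. If the signs are opposite, Theorem 3.2 excludes stable points.

Suppose that the signs agree and that $\mathrm{id}$ is stable, hence polar. By (3.10), $dX$ has rank two. Fix $y$, and let $x$ maximize $\langle X(\cdot),Y(y)\rangle$. The maximal value $\lambda$ is at least $1$. The vector $Y(y)$ is orthogonal to the image of $dX(x)$, so $Y(y)=\lambda Y(x)$. Thus $u_2(x)=u_2(y)$, and $x=y$ because $u_2$ is injective. We conclude that
$$\langle X(x),Y(y)\rangle<1\qquad\text{for }x\ne y .$$
By (3.2), $E(\psi)>E(\mathrm{id})$ for every $\psi\neq\mathrm{id}$. So any stable point is the unique global minimizer.

It remains to construct a smooth polar diffeomorphism. This is done in Appendix A. $\square$

## 4 Surfaces with folds

We now show that, when folds are present, a polar diffeomorphism can always be destroyed by perturbing one surface.

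**Proposition 4.1.** *Let $(f_1,f_2)$ be regular with $\Gamma_1\neq\emptyset$, and let $\varphi\in\mathrm{Diff}^+(M)$ be polar. There is a smooth curve $f_1^t$ in $\mathcal P$, with $f_1^0=f_1$, which has the following property. There are no sequences $t_j\downarrow0$ and $\varphi_j\to\varphi$ in $C^4$ such that $\varphi_j$ is polar for $(f_1^{t_j},f_2)$.*

Normalize $\varphi=\mathrm{id}$. Let $D$ be a component of $\{K_1<0\}$, and put $D^\circ=D\setminus\partial M$. The boundary $\partial D$ of $D$ in $M$ is a nonempty union of components of $\Gamma$. The proof needs two constructions.

### 4.1 Perturbations that change only the area form

Let $U\subset D^\circ$ be a coordinate disc, and let $s\in C_c^\infty(U)$. We define $f_1^t$ so that $u_1$ is unchanged and $\mu_1$ becomes
$$e^{g_t}\mu_1,\qquad g_t=t\,\mathcal Ls+O(t^2),\qquad\operatorname{supp}g_t\subset U,$$
for a differential operator $\mathcal L$.

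For the SRNF, write $dn=df_1\circ S$ and use the metric induced by $f_1$. Set
$$f_1^t=f_1+t\big(sn+df_1(S^{-1}\nabla s)\big).$$
Since $S$ is self-adjoint, $\langle df_1^t,n\rangle=0$. So the normal is unchanged for small $t$. The first variation of area gives
$$\mathcal Ls=\operatorname{div}(S^{-1}\nabla s)+(\operatorname{tr}S)\,s .$$
This operator is hyperbolic, because $\det S=K_1<0$.

For the Q-transform, set $f_1^t=e^{ts}f_1$. Then
$$\mathcal Ls=4s+ds(f_1^\top),$$
where $f_1^\top$ is the tangential part of the position vector. It is nonzero on $\Gamma$, so we can choose $U$ such that $f_1^\top$ does not vanish on $U$.

In both cases, the principal symbol of $\mathcal L$ at each point of $U$ is a product of nonzero real linear forms.

### 4.2 An obstruction

Off $\Gamma$, the form $B$ is positive definite and defines a dual form $B^{-1}$ on covectors. Consider the inner product
$$(\zeta,\zeta')_H=\int_{M\setminus\Gamma}\big(B^{-1}(d\zeta,d\zeta')+4\zeta\zeta'\big)\sigma .$$
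Since $B$ is bounded, its norm dominates the Sobolev norm of $H^1(M)$. The functions in $H^1(M)$ of finite norm therefore form a Hilbert space. Let $\mathcal H$ be the closure of its $C^2$-elements. Let $\mathcal H_0$ be the closure of those $C^2$-elements that vanish outside $D$.

**Lemma 4.2.** *There are $z\in\mathcal H$ orthogonal to $\mathcal H_0$ and $s\in C_c^\infty(U)$ such that $\int_Mz\,\mathcal Ls\;\sigma\neq0$.*

*Proof.* Let $\eta\in C^\infty(S^2)$. Since $u_1=X/|X|$, estimate (3.6) shows that $\eta\circ u_1\in\mathcal H$. Let $z_\eta$ be its component orthogonal to $\mathcal H_0$. As $C_c^\infty(D^\circ)\subseteq\mathcal H_0$, this function solves
$$-\operatorname{div}_\sigma(B^{-1}dz)+4z=0\qquad\text{on }D^\circ .\tag{4.1}$$
It is smooth there by elliptic regularity.

Elements of $\mathcal H_0$ have zero trace on $\partial D$, so $z_\eta$ has trace $\eta\circ u_1$. By (R2), the set $u_1(\partial D)$ is infinite. Hence the functions $z_\eta|_{D^\circ}$ span an infinite-dimensional space.

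A solution of a second-order elliptic equation with smooth real coefficients on a connected open set is zero if it vanishes on a nonempty open subset [3]. Therefore the functions $z_\eta|_U$ also span an infinite-dimensional space.

Suppose that the lemma is false. Then every $z_\eta$ satisfies $\mathcal L^\dagger z=0$ on $U$, where $\mathcal L^\dagger$ is the formal adjoint with respect to $\sigma$. For the Q-transform, differentiate this equation once with respect to $x_1$. In both cases we obtain a second-order equation whose symbol $q(\xi)$ is a product of two nonzero real linear forms.

The symbol $p(\xi)$ of (4.1) is definite, and hence irreducible over $\mathbb R$. It follows that $\xi_1p,\xi_2p,\xi_1q,\xi_2q$ are linearly independent. They thus form a basis of the binary cubic forms.

Differentiating the two equations now expresses every third derivative of $z$ linearly in the $2$-jet of $z$, with smooth coefficients. Along any path in $U$, the $2$-jet satisfies a linear ordinary differential equation. So $z|_U$ is determined by its $2$-jet at one point, and the common solutions form a space of dimension at most six. This is a contradiction. $\square$

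### 4.3 Proof of Proposition 4.1

Take $z$ and $s$ from Lemma 4.2. Put $g=\mathcal Ls$, and let $f_1^t$ be the corresponding perturbation. Write $E^t$ and $F^t$ for the functionals of $(f_1^t,f_2)$. This pair is regular, and both of its fold sets equal $\Gamma$.

Suppose that sequences $t_j$ and $\varphi_j$ as in the proposition exist. Write $t=t_j$ and $\psi=\varphi_j=\exp v$, with $j$ large. All asymptotic notation refers to $j\to\infty$. The symbols $X,Y,B,\sigma$, and the definitions of $c$ and $J$, refer to the unperturbed pair.

**Step 1: $\psi$ is the identity outside $D$.** By Lemma 3.4, $\psi(\Gamma)=\Gamma$. Being close to the identity, $\psi$ preserves each component of $M\setminus\Gamma$.

Apply (3.9) at the polar diffeomorphism $\psi$ of the perturbed pair, with $\psi^{-1}$ as the small perturbation. This is allowed because the constants are uniform. It gives
$$E^t_A(\psi)\le E_A^t(\mathrm{id})\qquad\text{for }A=M\text{ and for }A=M\setminus(\Gamma\cup D).\tag{4.2}$$
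On the second set, $E_A^t=E_A$. Estimate (3.9) for the unperturbed pair then forces $v=0$ there. This set is dense in $M\setminus D$. Hence $\psi=\mathrm{id}$, $c=0$ and $J=1$ on $M\setminus D$.

**Step 2: the size of $v$.** Put
$$N^2=\int_M\big(B(v,v)+(J-1)^2\big)\sigma,\qquad\Theta=(1-c)\sqrt J-1 .$$
By (3.7) and (3.8), $\int|c|\,\sigma\le CN^2$. Since $N\to0$, it follows that $\int|\Theta|\,\sigma\le CN$. For $A=M$, inequality (4.2) says
$$F^t(\psi)-F^t(\mathrm{id})=\int_Me^{g_t/2}\Theta\,\sigma\ge0 .$$
Using (3.9), we obtain
$$N^2\le-C\int_M\Theta\,\sigma\le C\int_M(e^{g_t/2}-1)\Theta\,\sigma\le CtN .$$
Thus $N=O(t)$. Since $\|v\|_{C^1}\to0$, estimate (3.8) now gives
$$\int_M|v|^4\sigma=o(t^2),\qquad\int_M|v|^2\sigma=o(t).\tag{4.3}$$

**Step 3: the change of potential.** Let $he^w$ be the function $h$ associated with $\psi$ and the perturbed pair. Its definition gives
$$4w=2\log(1-c)+\log J-g_t .\tag{4.4}$$
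The corresponding map $X$ is $e^{-w}X$, and the corresponding map $Y$ is a positive multiple of $Y\circ\psi$. The first condition in (3.1) for $\psi$ therefore reads
$$(1-c)\,dw=\langle dX,Y\circ\psi\rangle=\langle dX,Y\circ\psi-Y\rangle .$$
Since $c=O(|v|^2)$ and $Y\circ\psi-Y=dY\,v+O(|v|^2)$, we get
$$dw=B(\cdot,v)+\langle dX,r\rangle,\qquad|r|\le C|v|^2 .\tag{4.5}$$
By (3.6), the covector $\langle dX,r\rangle$ has $B^{-1}$-norm at most $C|v|^2$. Steps 1 and 2, together with (4.4) and (4.5), show that
$$w\in\mathcal H_0,\qquad\|w\|_H=O(t).\tag{4.6}$$

**Step 4: passage to the limit.** Let $\zeta\in\mathcal H$ be of class $C^2$. By (4.3)–(4.5) and $N=O(t)$,
$$(w,\zeta)_H=\int_M\big(d\zeta(v)+(J-1)\zeta-tg\zeta\big)\sigma+o(t).$$
On the other hand, a change of variables and Taylor's formula give
$$0=\int_M\big((\zeta\circ\psi)J-\zeta\big)\sigma=\int_M\big(d\zeta(v)+(J-1)\zeta\big)\sigma+o(t).$$
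Here the error is bounded by $C\int(|v|^2+|v|\,|J-1|)\,\sigma$, which is $o(t)$ by Step 2. Consequently,
$$(w/t,\zeta)_H\longrightarrow-\int_Mg\zeta\,\sigma .$$
By (4.6) and density, this holds for every $\zeta\in\mathcal H$. For $\zeta=z$, the left side is always zero and the right side is not. This contradiction proves the proposition. $\square$

### 4.4 Genericity

*Proof of Theorem 2.1(b).* Let $Z$ be the set of triples $(f_1,f_2,\varphi)$ in which the pair is regular, $\Gamma_1\ne\emptyset$, and $\varphi$ is smooth and polar. Give $Z$ the $C^\infty$-topology. Let $(V_i)$ be a countable base of $Z$, and let $\pi\colon Z\to\mathcal P\times\mathcal P$ be the projection.

The boundary of each closed set $\overline{\pi(V_i)}$ is nowhere dense. Let $\mathcal G$ be the set of regular pairs lying on none of these boundaries. It is residual by Lemma 3.1.

Suppose that $(f_1,f_2)\in\mathcal G$ has $\Gamma_1\cup\Gamma_2\neq\emptyset$ and a stable point $\varphi$. By Theorem 3.2, the triple belongs to $Z$. Let $f_1^t$ be the curve from Proposition 4.1.

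For each $j$, choose a set $V_i$ containing the triple, all of whose diffeomorphisms are within $1/j$ of $\varphi$ in $C^5$. By the definition of $\mathcal G$, the set $\overline{\pi(V_i)}$ is a neighborhood of $(f_1,f_2)$. It therefore contains $(f_1^{t_j},f_2)$ for some $0<t_j<1/j$.

This pair is a limit of pairs having polar diffeomorphisms within $1/j$ of $\varphi$ in $C^5$. By the Arzelà–Ascoli theorem, a subsequence of these diffeomorphisms converges in $C^4$ to a map $\varphi_j$. For large $j$, this map is a diffeomorphism with $W>0$ on its graph. The conditions (3.1) pass to the limit, so $\varphi_j$ is polar for $(f_1^{t_j},f_2)$. Since $\varphi_j\to\varphi$ in $C^4$, this contradicts Proposition 4.1. $\square$

## 5 Paths between reparametrizations

To prove Theorem 2.2, we concentrate almost all of the area in tiny discs. The map can then be changed freely outside these discs at almost no cost.

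*Proof of Theorem 2.2.* Assume $\varphi_0=\mathrm{id}$. Then $\varphi_1$ is the time-one map of a time-dependent field $V$ tangent to the boundary. For nonnegative integrable densities $a,b$ and $\chi\in\mathrm{Diff}^+(M)$, set
$$G(a,b,\chi)=\int_MW(x,\chi(x))\sqrt{a\,\chi^*b}.$$
We have $|W|\le1$ and $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$. By Cauchy–Schwarz, $G$ is uniformly continuous in $(a,b)$ on bounded sets of $L^1$, uniformly in $\chi$.

Fix $\delta>0$. Below, $\approx$ denotes equality up to an error which tends to zero with $\delta$, uniformly along the path.

**Discs.** Choose finitely many disjoint interior discs $R_j$ of diameter less than $\delta$, covering $M$ up to area $\delta$. Then choose finitely many disjoint discs $Q_i$ of diameter less than $\delta$, covering $M$ up to area $O(\delta)$, such that each $Q_i$ and each $\varphi_1(Q_i)$ lies in some $R_j$.

**Maps.** Pick $x_i^1\in Q_i$. The trajectories of these points under $V$ form a compact set of area zero. Pick $x_i^0\in Q_i$ outside this set. Let $\eta$ be a smooth function which is zero near the points $x_i^0$ and one near the trajectories. Define $\chi_s$ as the time-one map of
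$$s\eta V\quad(0\le s\le1),\qquad\big(\eta+(s-1)(1-\eta)\big)V\quad(1\le s\le2).$$
Then $\chi_0=\varphi_0$ and $\chi_2=\varphi_1$.

For $e\in\{0,1\}$, choose discs $P_i^e\subset Q_i$ around $x_i^e$, all disjoint and of total area at most $\delta$. If they are small enough, $\chi_s=\varphi_0$ on $P_i^0$ for $s\le1$, and $\chi_s=\varphi_1$ on $P_i^1$ for $s\ge1$.

**Area forms.** Let $p_i^e$ be a smooth probability density with compact support in $P_i^e$. Put
$$\tilde a^e=\sum_i\mu_1(Q_i)\,p_i^e,\qquad\tilde b^e=\sum_i\mu_2(\varphi_e(Q_i))\,(\varphi_e)_*p_i^e .$$
Move almost all of the mass of $\mu_1$ in each $Q_i$ to $p_i^e$. This gives a smooth positive area form $a^e$ with $\|a^e-\tilde a^e\|_{L^1}=O(\delta)$. The difference $a^e-\mu_1$ has compact support in $\bigcup Q_i$ and integral zero over each $Q_i$. The same operation on $\mu_2$, in the discs $\varphi_e(Q_i)$, gives a form $b^e$ with the corresponding properties for $\tilde b^e$ and the discs $R_j$.

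These differences have primitives with compact support in the discs. Moser's construction [19] therefore gives diffeomorphisms $\alpha_a,\beta_b$ with
$$\alpha_a^*\mu_1=a,\qquad\beta_b^*\mu_2=b,$$
for all convex combinations $a$ of $\mu_1,a^0,a^1$ and $b$ of $\mu_2,b^0,b^1$. They depend continuously on the coefficients, and $\alpha_{\mu_1}=\beta_{\mu_2}=\mathrm{id}$. They are supported in the discs, so they move points by less than $\delta$. Hence
$$F(\beta_b\circ\chi\circ\alpha_a^{-1})=\int_MW(\alpha_a(x),\beta_b\chi(x))\sqrt{a\,\chi^*b}\approx G(a,b,\chi).$$

**The path.** Follow $\beta_b\circ\chi\circ\alpha_a^{-1}$ through five stages. In each stage, the area forms vary linearly.

| Stage | $(a,b)$ | $\chi$ |
|---|---|---|
| 1 | from $(\mu_1,\mu_2)$ to $(a^0,b^0)$ | $\varphi_0$ |
| 2 | $(a^0,b^0)$ | $\chi_s$, $0\le s\le1$ |
| 3 | from $(a^0,b^0)$ to $(a^1,b^1)$ | $\chi_1$ |
| 4 | $(a^1,b^1)$ | $\chi_s$, $1\le s\le2$ |
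| 5 | from $(a^1,b^1)$ to $(\mu_1,\mu_2)$ | $\varphi_1$ |

When estimating $G$, we may replace $a^e,b^e$ by $\tilde a^e,\tilde b^e$. If $\chi=\varphi_e$ on all the discs $P_i^e$, then
$$G(\tilde a^e,\tilde b^e,\chi)=\sum_i\sqrt{\mu_1(Q_i)\,\mu_2(\varphi_e(Q_i))}\int W(x,\varphi_e(x))\,p_i^e\approx F(\varphi_e),$$
because the middle expression is a Riemann sum. This covers stages 2 and 4.

In stage 3, the two pairs $(\tilde a^e,\chi_1^*\tilde b^e)$ are supported on disjoint sets. So $G$ interpolates linearly between its two end values. The same argument applies in stages 1 and 5, after setting $\mu_1$ and $\varphi_e^*\mu_2$ to zero on the discs $P_i^e$. This changes them by $O(\delta)$ in $L^1$.

Along the whole path, $F$ is therefore at least $\min\{F(\varphi_0),F(\varphi_1)\}$, up to an error that tends to zero with $\delta$. $\square$

## 6 Consequences for deep networks

*Proof of Corollary 2.3.* Suppose that, for some $\varepsilon>0$, no composition of layers of total weight less than $\varepsilon$ lowers the loss at $\varphi$. We show that $\varphi$ is stable, which contradicts Theorem 2.1. Normalize $\varphi=\mathrm{id}$.

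Euler's method converges in $C^1$, and $E$ is continuous in $C^1$. So $E(\Psi)\ge E(\mathrm{id})$ whenever $\Psi$ is a product of flows of the fields $e_j$ with total absolute time less than $\varepsilon$.

An iterated commutator of $r$ flows, each run for time $t$, equals $\exp(t^rv+O(t^{r+1}))$, where $v$ is the corresponding iterated bracket up to sign [15, 3.16]. Let $\mathfrak g$ be the Lie algebra generated by the $e_j$. By rescaling times and composing, we find for every $v\in\mathfrak g$ products of flows with
$$\Psi_\tau=\exp(\tau v+o(\tau))\quad\text{in }C^1\text{ as }\tau\downarrow0,$$
whose total absolute time tends to zero.

The function $v\mapsto E(\exp v)$ is twice continuously differentiable for the $C^1$-norm. Its first derivative at zero is therefore nonnegative on $\mathfrak g$, and so vanishes on $\mathfrak g$. Since the family is generating, it vanishes on all fields with compact support in the interior. Formula (3.3) has no boundary term, so it vanishes on all fields tangent to the boundary.

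Expanding $E(\Psi_\tau)$ to second order now shows that the Hessian is nonnegative on $\mathfrak g$, and thus on its closure. Hence $\varphi$ is stable.

It remains to check the twelve fields on the square. Put $\theta=\cos\pi x$ and $P=1-\theta^2$. Up to constant factors, $\sin(\pi x)\partial_x$ and $\sin(2\pi x)\partial_x$ are $P\partial_\theta$ and $\theta P\partial_\theta$. Let $I_l=P^l\,\mathbb R[\theta]\,\partial_\theta$. The identity
$$[P\partial_\theta,\theta^jP\partial_\theta]=j(\theta^{j-1}-\theta^{j+1})P\partial_\theta\qquad(j\ge1)$$
shows that $I_1\subseteq\mathfrak g$. For every polynomial $q$, we also have
$$[P\partial_\theta,\theta q\,\partial_\theta]-[\theta P\partial_\theta,q\,\partial_\theta]=2Pq\,\partial_\theta .$$
Factors depending only on $y$ are multiplied together in such brackets. By induction, the fields (2.1) generate $a(y)I_{l+1}$ for every $1$-periodic trigonometric polynomial $a$ of degree at most $l$.

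Any field $b(x)\partial_x$ with compact support in $(0,1)$ equals $P^{l+1}q(\theta)\partial_\theta$ with $q$ smooth on $[-1,1]$. Approximating $q$ by polynomials shows that this field lies in the $C^\infty$-closure of $I_{l+1}$. Fourier expansion in $y$ now gives every field $b(x,y)\partial_x$ with compact support in the open square. The other six fields give the second component. $\square$

## 7 Discussion

The analogue of Theorem 2.1 for curves is false. The proof of Lemma 3.3 uses compactly supported divergence-free fields, which do not exist on an interval.

**Example 7.1.** Consider closed plane curves with the square root velocity transform, and let $f_1=f_2$ be a circle traversed $m+1$ times. The $m+1$ deck transformations are zeros of $E$. At each of them, the second variation (3.5) is a positive combination of $\int v^2$ and $\int(v')^2$.

The linearized Euler–Lagrange equation is therefore invertible. By the implicit function theorem, these points persist as strict $C^1$-local minimizers for all nearby pairs. Choose a nearby curve whose curvature has a unique maximum point, and pair it with itself. A zero of $E$ preserves arc length and curvature, so the identity is the only zero. The other $m$ local minimizers are spurious, and they remain so on an open set of pairs.

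The results for surfaces have the following limits.

- Non-existence does require genericity, since for $f_1=f_2$ the identity is always a minimizer. We do not know whether $\mathcal G$ can be taken open and dense.
- For regular pairs on the square without folds, Theorem 3.2 describes the local minimizers but does not decide whether they are global.
- We do not prove convergence of a training algorithm. A network of fixed depth may have spurious local minima in its weights, and Corollary 2.3 gives no bound on the number of layers needed to leave one.

For the pairs in Theorem 2.1(b), no minimizing sequence has a subsequence converging in $\mathrm{Diff}^+(M)$. When a computation for such a pair stops at a smooth reparametrization, it has not reached a local minimum of the underlying loss. The truncated basis, the depth and the stopping rule are then part of what selects the correspondence.

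## 8 Conclusion

For generic pairs of smooth closed surfaces, the SRNF and Q-transform losses have no spurious local minimizers on the smooth diffeomorphism group. For such pairs, an optimal reparametrization exists only in the positively curved case for the SRNF, and in the equally oriented, strictly star-shaped case for the Q-transform. It is then unique. Every other reparametrization can be improved by a deep network of arbitrarily small total weight, built from any fixed generating family. For all pairs, isotopic reparametrizations are joined by paths along which the loss barely exceeds the larger of its end values.

## Appendix A. Existence in Theorem 2.1(a)

Both maps $u_i$ are diffeomorphisms onto $S^2$. Let $a_i$ be the smooth positive density of the measure $(u_i)_*\mu_i$. For a positive function $k$ of $\nu\in S^2$, put
$$b=\nabla^2k+k\,\mathrm{Id},\qquad X=\nabla k+k\nu,\qquad r=|X| .$$
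We seek a smooth solution of
$$\det b=k\,r^5\,\frac{a_2(\nu)}{a_1(X/r)},\qquad b>0 .\tag{A.1}$$

**A solution gives a polar diffeomorphism.** We have $dX=b$. The map $R=X/r$ has Jacobian $k\det b/r^3>0$, so it is a diffeomorphism of $S^2$. Set
$$\varphi=u_2^{-1}\circ R^{-1}\circ u_1 .$$
This map preserves orientation because $K_1$ and $K_2$ have the same sign.

With $h=1/r$, equation (A.1) says that $h^2\mu_1=k^2\varphi^*\mu_2$. On the graph of $\varphi$ we have $W=\langle X/r,\nu\rangle=hk$. So $h$, $k$, $X$ and $Y=\nu/k$ are the objects of Section 3.2. They satisfy $\langle dX,Y\rangle=0$ and $B=b/k>0$.

**The continuity method.** Replace $a_i$ by $a_i^\tau$, with $0\le\tau\le1$. For $\tau=0$, the function $k=1$ is a solution. Since $k=\langle X,\nu\rangle$, the equation has the form
$$\log\det b=\Psi_\tau(\nu,X).$$
The two sides of (A.1) are homogeneous in $k$ of degrees $2$ and $6$. Hence the linearization of $\log\det b-\Psi_\tau$ with respect to $\log k$ is elliptic with zeroth-order coefficient $-4$. It is invertible, so the set of solvable $\tau$ is open. To show that this set is closed, we prove estimates uniform in $\tau$.

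At a maximum of $k$ we have $r=k$ and $\det b\le k^2$. At a minimum, $r=k$ and $\det b\ge k^2$. Thus $1/C\le k\le C$. At a maximum of $r$ we have $b\nabla k=0$, so $r\le\max k$. It follows that $(\nu,X)$ stays in a compact set on which $\Psi=\Psi_\tau$ is smooth. In particular, $\det b$ is bounded above and below.

Put $\Lambda=\operatorname{tr}b$, which is bounded below by $2\sqrt{\det b}$. Let $(b^{ij})=b^{-1}$, and compute at a point where $b$ is diagonal. The tensor $\nabla b$ is fully symmetric, and commuting derivatives on the sphere gives
$$\Lambda_{ii}=\Delta b_{ii}-2b_{ii}+\Lambda .$$
Differentiating the equation twice, we obtain
$$\sum_ib^{ii}\Lambda_{ii}\ge\Delta[\Psi(\nu,X)]+\sum_{i,j}b^{ii}b^{jj}|\nabla b_{ij}|^2-4 .$$
By Cauchy–Schwarz,
$$\Lambda_i^2=\Big(\sum_j\nabla_jb_{ij}\Big)^2\le\Lambda\sum_jb^{jj}|\nabla b_{ij}|^2 .$$
Since $dX=b$ and $\Delta X=\nabla\Lambda-\Lambda\nu$, these inequalities give
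$$\sum_ib^{ii}(\log\Lambda)_{ii}\ge\langle\Psi_X,\nabla\log\Lambda\rangle-C_1\Lambda .\tag{A.2}$$

For $P=r^2/2$, we have $\nabla P=b\nabla k$ and $P_{ii}=b_{ii}^2+\langle\nabla k,\nabla b_{ii}\rangle-kb_{ii}$. The once differentiated equation yields
$$\sum_ib^{ii}P_{ii}\ge\Lambda+\langle\Psi_X,\nabla P\rangle-C_2 .\tag{A.3}$$

Consider a maximum point of $\log\Lambda+(C_1+1)P$. There the gradient terms in (A.2) and (A.3) cancel, leaving $\Lambda\le(C_1+1)C_2$. Since $P$ is bounded, $\Lambda$ is bounded everywhere.

The eigenvalues of $b$ are now bounded above and away from zero. The equation is thus uniformly elliptic and concave in the second derivatives. The Evans–Krylov and Schauder estimates [11, Chapters 6 and 17] bound all higher derivatives. Hence the set of solvable $\tau$ is closed, and (A.1) has a smooth solution. $\square$

## References

1. A. Agrachev, A. Sarychev: Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
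2. S. Angenent, S. Haker, A. Tannenbaum: Minimizing flows for the Monge–Kantorovich problem. SIAM J. Math. Anal. 35 (2003).
3. N. Aronszajn: A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. J. Math. Pures Appl. 36 (1957).
4. M. Bauer, E. Hartman, E. Klassen: The square root normal field distance and unbalanced optimal transport. Appl. Math. Optim. 85 (2022).
5. D. Bleecker, L. Wilson: Stability of Gauss maps. Illinois J. Math. 22 (1978).
6. Y. Brenier, W. Gangbo: $L^p$ approximation of maps by diffeomorphisms. Calc. Var. Partial Differential Equations 16 (2003).
7. M. Bruveris: Optimal reparametrizations in the square root velocity framework. SIAM J. Math. Anal. 48 (2016).
8. E. Celledoni, H. Glöckner, J. Riseth, A. Schmeding: Deep neural networks on diffeomorphism groups for optimal shape reparameterization. arXiv:2207.11141.
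9. G. Cristinelli, J. A. Iglesias: Towards sparse optimization over convex loops: Equivalence of Square Root Velocity distance and Wasserstein-Fisher-Rao. arXiv:2603.22009.
10. T. Gallouët, R. Ghezzi, F.-X. Vialard: Regularity theory and geometry of unbalanced optimal transport. arXiv:2112.11056.
11. D. Gilbarg, N. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd ed. Springer (1983).
12. H. Glöckner, E. Grong, A. Schmeding: Boundary values of diffeomorphisms of simple polytopes, and controllability. arXiv:2407.05444.
13. Y. Huang, Y. Zhao: On the $L_p$ dual Minkowski problem. Adv. Math. 332 (2018).
14. I. Jermyn, S. Kurtek, E. Klassen, A. Srivastava: Elastic shape matching of parameterized surfaces using square root normal fields. ECCV (2012).
15. I. Kolář, P. Michor, J. Slovák: Natural Operations in Differential Geometry. Springer (1993).
16. S. Kurtek, E. Klassen, Z. Ding, A. Srivastava: A novel Riemannian framework for shape analysis of 3D objects. CVPR (2010).
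17. S. Lahiri, D. Robinson, E. Klassen: Precise matching of PL curves in $\mathbb R^N$ in the square root velocity framework. arXiv:1501.00577.
18. M. Liero, A. Mielke, G. Savaré: Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math. 211 (2018).
19. J. Moser: On the volume elements on a manifold. Trans. Amer. Math. Soc. 120 (1965).
20. V. Oliker: Embedding $S^n$ into $\mathbb R^{n+1}$ with given integral Gauss curvature and optimal mass transport on $S^n$. Adv. Math. 213 (2007).
21. L. Venturi, A. Bandeira, J. Bruna: Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res. 20 (2019).
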